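# Finite-Time Lower Bounds for Whittle Index based Q-Learning with Neural Network Function Approximation: The Exponent 2/3 Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Whittle index based Q-learning updates Q-values on a fast timescale and an index on a slow one. Xiong and Li stated an $O(k^{-2/3})$ bound for its neural version, with constants that do not involve the slope $\mu$ of the equation defining the index. Later two-timescale theory gives $O(1/k)$ once $\mu$ is fixed, which suggests that the exponent $2/3$ is an artifact. We show that it is sharp. For every bound $\kappa>1/2$ on the Dobrushin coefficient, we construct three-state indexable arms on which a wide network keeps the index near a wrong value for $\Omega(\mu^{-3})$ iterations. This holds for all monotone schedules with small steps and a small step-size ratio, even if they are tuned to the arm and the horizon. The worst-case squared residual is therefore $\Omega(k^{-2/3})$, and this rate bound also holds for every fixed monotone two-timescale schedule. We prove a matching last-iterate upper bound with Markovian data and no projection. In contrast, the rate is $O(1/k)$ when $\kappa<1/2$, and a model-based estimator attains $O(1/k)$ for every $\kappa<1$.

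## 1 Introduction

In a restless multi-armed bandit (RMAB), a controller shares a limited number of activations among many Markov decision processes, called arms. Whittle's policy [2] ranks the arms by an index. The index of a state is the subsidy for passivity at which both actions are equally good there.

When the dynamics are unknown, the index has to be learned. Avrachenkov and Borkar [3] do so by a two-timescale stochastic approximation (2TSA). Xiong and Li [1] add a two-layer ReLU network, call the result `Neural-Q-Whittle`, and state an $O(k^{-2/3})$ bound, up to terms that vanish with the width. They measure the error of the index through the residual of its defining equation. Their constants involve mixing parameters but not the slope of that equation, which we call the *margin*.

Three lines of work bear on whether this rate can be improved. First, when the margin is fixed, the general $O(k^{-2/3})$ bound for nonlinear 2TSA [4] has been improved to $O(1/k)$ [5, 6]. Second, without a margin, the general residual bound for non-expansive slow maps is $O(k^{-1/4+\epsilon})$ [9]. Third, there are abstract nonsmooth recursions whose squared error is at least of the order of the fast step size [7, 8]. These lower bounds allow rates arbitrarily close to $1/k$. They leave the following question open.

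> *Can a sharper analysis, or a better choice of step sizes, give `Neural-Q-Whittle` a margin-free rate faster than $k^{-2/3}$?*

For monotone two-timescale schedules the answer is no. Our contributions are as follows.

- We construct a rapidly mixing three-state arm of margin $\mu$ on which all admissible schedules need $\Omega(\mu^{-3})$ samples to reach constant accuracy. Small steps do not move the index far enough. Large steps create a maximization bias, through the tie that defines the index, and this bias pushes the index the wrong way. The construction works for every feature map with a nonsingular tangent kernel.
- We prove matching upper bounds: $O(k^{-2/3})$ for the squared residual, and $O(1/(\mu^3k))$ for the squared index error. They need different step sizes from those of [1], under which the index can fail to converge.
- We show that the obstruction appears when the Dobrushin coefficient crosses $1/2$. It belongs to the algorithm, since $O(\mu^{-2})$ samples suffice for a model-based estimator.

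## 2 Preliminaries

**RMAB.** Whittle's relaxation separates the arms, so we study one arm. It has $S$ states, actions $0$ (passive) and $1$ (active), rewards $r(x,a)$ and a transition kernel $p(\cdot|x,a)$. We use the mixing condition of [1, Assumption 2].

**Assumption 1.** We have $|r|\le3$, and for some $\kappa<1$, $\frac12\|p(\cdot|x,a)-p(\cdot|x',a')\|_1\le\kappa$ for all pairs $(x,a)$ and $(x',a')$.

**Whittle index.** For $Q\in\mathbb R^{2S}$, let $V_Q(x)=\max_aQ(x,a)$ and let $I(Q)$ be the average of the entries of $Q$. The Bellman residual at subsidy $\lambda$ is
$$\mathcal B(Q,\lambda)(x,a)=r(x,a)+(1-a)\lambda+\sum_{x'}p(x'|x,a)V_Q(x')-I(Q)-Q(x,a).$$
It has a unique zero $Q^\lambda$ (Lemma 5 in Appendix E). Fix the state $s$ whose index is wanted, and set
$$y(Q)=r(s,1)-r(s,0)+\sum_x\big(p(x|s,1)-p(x|s,0)\big)V_Q(x),$$
$$F(\lambda)=Q^\lambda(s,1)-Q^\lambda(s,0)=y(Q^\lambda)-\lambda .$$
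The Whittle index $\lambda^*$ solves $F(\lambda^*)=0$.

**Residual and margin.** We call $F(\lambda)$ the residual of an estimate $\lambda$. The arm has *margin* $\mu\in(0,1]$ if $|F(\lambda)|\ge\mu|\lambda-\lambda^*|$ for all $\lambda$.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. We write $x_\pm=\max(\pm x,0)$ and $\operatorname{span}v=\max v-\min v$. Coordinate vectors are denoted $\mathbf 1_{x,a}$.

## 3 Neural Q-Learning for Whittle Index and Its Wide Limit

Take nonzero, pairwise non-parallel features $\phi(x,a)\in\mathbb R^d$ of norm at most one. The network of [1] is
$$f(\theta;\phi)=m^{-1/2}\sum_{i=1}^mb_i(\mathbf w_i^\top\phi)_+ .$$
The signs $b_i$ are uniform and frozen. The weights $\theta=(\mathbf w_i)$ start independently from $\mathcal N(0,\mathbf I_d/d)$.

As in the analysis of [1], the data $(S_k,A_k)$ form one trajectory of a fixed policy $\pi$. Write $Q_k(x,a)=f(\theta_k;\phi(x,a))$ and $G_k=Q_k(s,1)-Q_k(s,0)$. Starting from $\lambda_0=0$, the algorithm computes
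$$\Delta_k=r(S_k,A_k)+(1-A_k)\lambda_k+V_{Q_k}(S_{k+1})-I(Q_k)-Q_k(S_k,A_k),$$
$$\theta_{k+1}=\theta_k+\alpha_k\Delta_k\nabla_\theta f(\theta_k;\phi(S_k,A_k)),\qquad\lambda_{k+1}=\lambda_k+\eta_kG_k .$$

The tangent kernel [14] on state-action pairs is
$$K_{zz'}=\phi(z)^\top\phi(z')\,\mathbb P\big(\mathbf w^\top\phi(z)>0,\ \mathbf w^\top\phi(z')>0\big).$$
It is positive definite when no two features are parallel [15, Theorem 3.1]. The wide limit of the algorithm is
$$Q_{k+1}=Q_k+\alpha_k\Delta_kK\mathbf 1_{S_k,A_k},\qquad\lambda_{k+1}=\lambda_k+\eta_kG_k. \tag{1}$$

**Lemma 1.** *Fix a horizon $T$ and an upper bound on the step sizes. Run the network and (1) from the same $Q_0$ on the same data. As $m\to\infty$, the differences between their iterates $(Q_k,\lambda_k)$, $k\le T$, tend to zero in $L^2$, uniformly over schedules and over arms with $|r|\le3$.*

**Remark 1.** We state our theorems for (1), with any positive definite $K$ and any $Q_0$ that is independent of the data and has $\mathbb E\|Q_0\|^2\le2S$. This covers the network initialization, and $K=\mathbf I$ is the tabular algorithm. By Lemma 1, each bound holds for the network itself up to a term that vanishes as $m\to\infty$ at a fixed horizon. The bound of [1] also contains terms that vanish only with the width.

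## 4 Finite-Time Analysis

### 4.1 Assumptions and Step Sizes

Let $D$ be the diagonal matrix of stationary state-action probabilities under $\pi$.

**Assumption 2.** There is $\mu_1>0$ such that $(Q-Q^\lambda)^\top D\,\mathcal B(Q,\lambda)\le-\mu_1\|Q-Q^\lambda\|^2$ for all $Q$ and $\lambda$.

**Assumption 3.** $F$ is strictly decreasing.

Assumption 2 is the drift condition for the fast iterate in [1, Lemma 4], written for Q-values and centered at $Q^\lambda$. We treat it as a hypothesis, since related average-reward iterations can be unstable [20]. Assumption 3 is strong indexability [16] at $s$. Our hard arms satisfy both, so imposing them only strengthens the lower bounds.

Let $\mathcal C_\kappa$ be the class of indexable three-state arms that satisfy Assumptions 1–3 with $\mu_1=1/90$ under uniformly random actions.

Put $\rho_k=\eta_k/\alpha_k$. A deterministic schedule is *$\delta$-admissible* if $\alpha_k$ and $\rho_k$ are positive, non-increasing and at most $\delta^2$. It may depend on the arm and on the horizon.

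### 4.2 Main Results

**Theorem 1 (One arm defeats all admissible schedules).** *Fix $\kappa\in(1/2,1)$ and $K$, and let $\delta>0$ be small enough. For every $\mu\in(0,\delta]$ there is an arm in $\mathcal C_\kappa$, with margin $\mu$ and $\lambda^*=-1$, on which every $\delta$-admissible schedule gives*
$$\mathbb E\lambda_k^2\le\tfrac1{100}\qquad\text{for all }k\le\delta\mu^{-3}.$$
*In particular, the choice $\mu=\delta T^{-1/3}$ gives $\mathbb EF(\lambda_k)^2\ge0.8\,\delta^2T^{-2/3}$ for all $k\le T$.*

By Jensen's inequality, the same bounds hold for every deterministic convex combination of these iterates. Averaging therefore does not help. For a fixed schedule, the smallness conditions can be dropped.

**Theorem 2 (All monotone two-timescale schedules).** *Fix $\kappa\in(1/2,1)$, $K$, and any positive sequences with $\alpha_k\downarrow0$ and $\eta_k/\alpha_k\downarrow0$. Then*
$$\liminf_{T\to\infty}\ T^{2/3}\sup_{\mathcal C_\kappa}\mathbb EF(\lambda_T)^2>0 .$$

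**Theorem 3 (Matching upper bounds).** *Let Assumptions 1–3 hold, with any number of states and any fixed policy. Let $\delta$ be small enough in terms of $(S,\kappa,\mu_1,K)$, and set $\rho=\delta^2$ and $\eta_k=\rho\alpha_k$. There is $C=C(S,\kappa,\mu_1,K,\delta)$ such that the following hold for all $T\ge1$.*

*(a) If $\alpha_k=\rho(k+1)^{-2/3}$, then*
$$\mathbb E\big[F(\lambda_T)^2+\|Q_T-Q^{\lambda_T}\|^2+|\lambda_T-y(Q_T)|^2\big]\le CT^{-2/3}.$$

*(b) If the arm has margin $\mu$, and $\alpha_k=4/(\mu\rho(k+k_*))$ with $k_*=4/(\mu\rho^2)$, then $\mathbb E|\lambda_T-\lambda^*|^2\le C/(\mu^3T)$.*

**Proposition 1.** *Under Assumptions 1 and 2, a plug-in estimator $\hat\lambda$ computed from the same $T$ transitions has $\mathbb EF(\hat\lambda)^2\le C(S,\kappa,\mu_1)/T$.*

When $\kappa<1/2$, Lemma 5 shows that every arm has margin $(1-2\kappa)/(1-\kappa)$. Theorems 1 and 3 therefore give, for small fixed $\delta$,
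$$\inf_{\delta\text{-admissible}}\ \sup_{\mathcal C_\kappa}\ \mathbb EF(\lambda_T)^2=\begin{cases}O(T^{-1}),&\kappa<1/2,\\ \Theta(T^{-2/3}),&1/2<\kappa<1.\end{cases}$$
They also determine the constant hidden in an $O(1/k)$ guarantee. For $\kappa>1/2$, the least $C(\mu)$ for which an admissible schedule ensures $\mathbb E|\lambda_k-\lambda^*|^2\le C(\mu)/k$, for all $k$ and all arms in $\mathcal C_\kappa$ of margin $\mu$, is $\Theta(\mu^{-3})$ as $\mu\to0$. The plug-in estimator achieves $O(\mu^{-2})$.

*Table 1: Bounds on the squared error or residual of the slow iterate.*

| Work | Setting | Step sizes | Bound |
|---|---|---|---|
| [4] | 2TSA, fixed margin | one schedule | $O(k^{-2/3})$ |
| [5, 6] | 2TSA, fixed margin | tuned to the margin | $O(1/k)$ |
| [9] | 2TSA, no margin | one schedule | $O(k^{-1/4+\epsilon})$ |
| [7, 8] | abstract examples | polynomial or constant | $\Omega(\alpha_k)$ |
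| **This work** | Whittle index, no margin | best admissible schedule | $\Theta(k^{-2/3})$ |

**Remark 2.** The schedule of [1] is $\alpha_k=\alpha_0/(k+1)$ and $\eta_k=\eta_0/(k+1)^{4/3}$, so $\sum_k\eta_k\le4\eta_0$. The horizon enters the proof of Theorem 1 only through inequality (9). If this schedule is admissible, then (9) holds for all times, and $\mathbb E\lambda_k^2\le1/100$ forever although $\lambda^*=-1$. The exponent in [1] is thus the right one, but its step sizes must be changed.

### 4.3 Proof Sketch

The lower bounds rest on three lemmas, proved in Appendix B. Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $(S,\kappa,\mu_1,K)$ and, where it appears, on $H$. They never depend on the margin or the horizon, and they depend on $\delta$ only where we say so.

#### Step 1: An arm with an almost flat residual

Let $0<\mu\le1/6$ and $\ell\in\{1,3/2\}$. Put
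$$t=\min\{\kappa-\tfrac12,\tfrac1{12}\},\qquad q=\tfrac{1-\mu}2,\qquad r_\ell=\tfrac{\mu(\ell-1)}{q-t},$$
$$\tau=(q-t,\ 2t,\ -q-t),\qquad p^\pm=(\tfrac13,\tfrac13,\tfrac13)\pm\tau/2 .$$
The arm $\mathcal M_{\mu,\ell}$ is given by the following table, with target state $s=2$.

| $x$ | $p(\cdot\mid x,0)$ | $p(\cdot\mid x,1)$ | $r(x,0)$ | $r(x,1)$ |
|---|---|---|---|---|
| 1 | $p^+$ | $p^+$ | $1-t-r_\ell$ | $-1-t-r_\ell$ |
| 2 | $p^-$ | $p^+$ | $2+t$ | $1-t$ |
| 3 | $p^-$ | $p^-$ | $t$ | $t$ |

For $\lambda\in[-2,0]$, state 1 is passive and state 3 is active. Activating state 2 forgoes one subsidy now, but recovers almost one through later visits to state 1. Let $\bar\lambda$ denote the projection of $\lambda$ onto $[-2,0]$.

**Lemma 2.** *The arm $\mathcal M_{\mu,\ell}$ belongs to $\mathcal C_\kappa$, has indices $(-2,-\ell,0)$ and has margin $\mu$. For all $\lambda$,*
$$|F(\lambda)-(\bar\lambda-\lambda)|\le4\mu,\qquad\operatorname{span}V_{Q^\lambda}\ge1. \tag{2}$$
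*There is a vector $\omega$ with $\|\omega\|\le C$ such that, for all $Q$ and $\lambda$,*
$$G=\frac{t|G|-\mu(\lambda+\ell)+(q-t)g_1-(q+t)g_3}{1-q}+\omega^\top\mathcal B(Q,\lambda), \tag{3}$$
*where $G=Q(2,1)-Q(2,0)$, $g_1=(Q(1,1)-Q(1,0))_+$ and $g_3=(Q(3,0)-Q(3,1))_+$.*

Identity (3) explains the exponent. Along a run the last term averages out, and inside $(-2,0)$ the terms $g_1,g_3$ vanish when $Q$ is near $Q^\lambda$. The index therefore feels a pull of order $\mu$ towards $\lambda^*$ and an upward push $t|G_k|$ of order $\sqrt{\alpha_k}$. The pull wins only when $\alpha_k\lesssim\mu^2$, and it then needs about $1/(\mu\eta_k)\gtrsim\mu^{-3}$ steps. The next two steps make this rigorous for all admissible schedules.

#### Step 2: Tracking without a margin

Write $e_k=Q_k-Q^{\lambda_k}$, $F_k=F(\lambda_k)$ and $\mathcal F_k=\sigma(Q_0,S_0,A_0,\dots,A_{k-1},S_k)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let the schedule be $\delta$-admissible from time $k_0$ on, with $\delta$ small. For $k\ge k_0$ there are $\mathcal F_k$-measurable $U_k$ and martingale differences $\xi_{k+1}$ such that $cU_k\le\|e_k\|+\sqrt{\alpha_k}\le CU_k$, $|\xi_{k+1}|\le C(1+U_k)$, and*
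$$U_{k+1}\le(1-c\alpha_k)U_k+C\alpha_k^{3/2}+C\eta_k|F_k|+\alpha_k\xi_{k+1}. \tag{4}$$
*The norms $\beta_k=\|U_k\|_2$ satisfy*
$$\beta_{k+1}\le(1-c\alpha_k)\beta_k+C\alpha_k^{3/2}+C\eta_k\|F_k\|_2. \tag{5}$$
*Moreover, $\|Q_k\|_2+\|\lambda_k\|_2\le C(1+\|Q_{k_0}\|_2+\|\lambda_{k_0}\|_2)$.*

#### Step 3: Lyapunov drift towards the wrong index

Put $\gamma_k=\eta_k\sqrt{\alpha_k}$ and $\Gamma_{j,k}=\sum_{i=j}^{k-1}\gamma_i$. We use the Lyapunov function $\lambda^2$, which is centered at the wrong value $0$.

**Lemma 4.** *Fix $H$, and let $\delta$ be small enough in terms of $(\kappa,K,H)$. Consider a run on $\mathcal M_{\mu,\ell}$ with $\|Q_k\|_2+\|\lambda_k\|_2\le H$ for all $k$. Suppose that the schedule is $\delta$-admissible from time $k_0$ on, that $\|\lambda_{k_0}-\bar\lambda_{k_0}\|_2\le\delta$, that $\mu\le\delta$, and that $\mu^3T\le\delta$. Then for $k_0\le j\le k\le T$,*
$$\mathbb E\lambda_k^2\le\mathbb E\lambda_j^2+C\delta-c\sum_{i=j}^{k-1}\gamma_i\big(\mathbb E\lambda_i^2-\tfrac1{400}\big). \tag{6}$$

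## 5 Conclusion

Over admissible schedules, the margin-free rate of wide `Neural-Q-Whittle` is exactly $k^{-2/3}$ when $\kappa>1/2$. The algorithm needs a factor $1/\mu$ more samples than a plug-in estimator. Our results concern a fixed behavior policy and the wide limit. They leave open the boundary $\kappa=1/2$, large constant step-size ratios, and non-monotone or data-dependent schedules.

## References

[1] G. Xiong and J. Li. Finite-time analysis of Whittle index based Q-learning for restless multi-armed bandits with neural network function approximation. arXiv:2310.02147, 2023.

[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[3] K. Avrachenkov and V. Borkar. Whittle index based Q-learning for restless bandits with average reward. *Automatica*, 2022.

[4] T. Doan. Finite-time convergence rates of nonlinear two-time-scale stochastic approximation under Markovian noise. arXiv:2104.01627.

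[5] S. Chandak, S. U. Haque and N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391.

[6] S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.

[7] D. Sarkar and V. Aggarwal. Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488.

[8] D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

[9] S. Chandak. Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis. arXiv:2501.10806.

[10] D. Sarkar and V. Aggarwal. Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414.

[11] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

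[12] Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

[13] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

[14] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[15] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[16] K. Nakhleh, S. Ganji, P.-C. Hsieh, I-H. Hou and S. Shakkottai. NeurWIN: Neural Whittle index network for restless bandits via deep RL. *NeurIPS*, 2021.

[17] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Adv. Appl. Probab.*, 2022.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

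[19] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[20] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

[21] Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720.

## A Related Work

**Lower Bounds for Q-Learning.** Overestimation caused by the maximum goes back to [13]. Zhang et al. [12] show that nonsmoothness gives a stationary bias of order $\sqrt\alpha$. The closest idea to ours is that of Li et al. [11]. They play overestimation against slow forgetting to show that discounted Q-learning, with constant or rescaled linear steps, loses a factor of the effective horizon. Our arm has a bounded mixing time, and its slow mode is the index. Its tie is maintained by the index update, and our argument treats all admissible schedules together. Worst-case rates for average-reward Q-learning without an index update are studied in [21].

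**Two-Timescale Stochastic Approximation.** The bounds of [4–9] are compared in Table 1. The residual lower bound of [10] uses a planar rotation as the slow map, so it does not apply to a scalar index. We handle Markovian noise by the standard Poisson equation method [19, 5], and the proof of Theorem 3(a) adapts Hajek's drift argument [18]. The margin for $\kappa<1/2$ parallels the known fact that a discount factor below $1/2$ ensures indexability [17].

## B Proofs of the Lemmas in Section 4.3

### B.1 Proof of Lemma 2

All entries of $p^\pm$ are at least $1/24$, and $p^\pm(2)\ge1/4$. Also $\frac12\|p^+-p^-\|_1=q+t\le\kappa$ and $0\le r_\ell\le1/4$. Hence Assumption 1 holds.

*The identity.* Let $Z=\tau^\top V_Q-2t$ and $a_0=\frac13\sum_xV_Q(x)-I(Q)$. Write $\equiv$ for equality up to a fixed linear combination, with bounded coefficients, of the entries of $\mathcal B(Q,\lambda)$. The table gives
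$$Q(1,0)\equiv1-r_\ell+\lambda+Z/2+a_0,\qquad Q(3,1)\equiv-Z/2+a_0,$$
$$Q(2,1)\equiv1+Z/2+a_0,\qquad Q(2,0)\equiv2+\lambda-Z/2+a_0 .$$
Thus $G\equiv Z-1-\lambda$. We also have
$$V_Q(1)=Q(1,0)+g_1,\quad V_Q(2)=\tfrac12\big(Q(2,0)+Q(2,1)+|G|\big),\quad V_Q(3)=Q(3,1)+g_3 .$$
Substitute these into the definition of $Z$. The entries of $\tau$ sum to zero, so $a_0$ cancels and
$$(1-q)Z\equiv q(1+\lambda)-\mu(\ell-1)+t|G|+(q-t)g_1-(q+t)g_3 .$$
Subtracting $(1-q)(1+\lambda)$ and using $1-2q=\mu$ gives (3).

*The residual.* At states 1 and 3 the transitions do not depend on the action, so their advantages under $Q^\lambda$ are $-2-\lambda$ and $-\lambda$. At $Q=Q^\lambda$ we therefore have $g_1=(-2-\lambda)_+$, $g_3=\lambda_+$ and $G=F(\lambda)$. Solving (3) gives
$$F(\lambda)=\bar\lambda-\lambda-\frac{\mu(\bar\lambda+\ell)}{1-q+t\operatorname{sgn}(\lambda+\ell)} .$$
The denominator lies in $[5/12,2/3]$. So $F$ is continuous and piecewise linear, has slopes at most $-\mu$, and vanishes at $-\ell$. This proves indexability, Assumption 3, the margin and the first part of (2). It also shows that $|F|\ge g_1+g_3$. Hence, for $V=V_{Q^\lambda}$,
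$$V(2)-\tfrac12\big(V(1)+V(3)\big)=1+\tfrac12\big(r_\ell+|F|-g_1-g_3\big)\ge1 ,$$
which is the second part of (2).

*Assumption 2.* Under uniform actions the state chain is doubly stochastic, so $D=\mathbf I/6$. In this paragraph, a bar denotes the mean of a vector and $|\cdot|$ its root mean square.

Put $e=Q-Q^\lambda$, $e'=e-\bar e$ and $v=V_Q-V_{Q^\lambda}-\bar e$. Each $v(x)$ lies between $e'(x,0)$ and $e'(x,1)$, so $|v|^2\le2|e'|^2$. The entries of $\mathcal B(Q,\lambda)$ are $\bar v\pm\tau^\top v/2-e(x,a)$, with three signs of each kind. Since $\|\tau\|^2=2q^2+6t^2\le13/24$, we have $(\tau^\top v/2)^2\le\frac{13}{32}|v-\bar v|^2$. Cauchy–Schwarz now gives
$$\begin{aligned}e^\top D\mathcal B&\le-|e|^2+\big(\bar e^2+\tfrac{13}{32}|e'|^2\big)^{1/2}\sqrt2\,|e'|\\&\le-|e|^2+\tfrac9{10}\big(\bar e^2+\tfrac{13}{32}|e'|^2\big)+\tfrac59|e'|^2\le-\tfrac1{15}|e|^2=-\tfrac1{90}\|e\|^2.\qquad\blacksquare\end{aligned}$$

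### B.2 Proof of Lemma 3

Write $\mathcal B_k=\mathcal B(Q_k,\lambda_k)$. The map $\mathcal B$ is Lipschitz, and $\operatorname{span}V_{Q^\lambda}\le C$ by Lemma 5. Therefore
$$\|\mathcal B_k\|\le C\|e_k\|,\qquad|\Delta_k|\le C(1+\|e_k\|),\qquad|G_k-F_k|\le2\|e_k\| .$$

*Poisson decomposition.* Let $D_x$ be the diagonal matrix with entries $\pi(a|x)$ at the pairs $(x,a)$ and zeros elsewhere. Then $\mathbb E[\Delta_k\mathbf 1_{S_k,A_k}|\mathcal F_k]=D_{S_k}\mathcal B_k$. By Assumption 1, the matrices $\Pi_x=\sum_{i\ge0}(\mathbb E[D_{S_i}|S_0=x]-D)$ have norm at most $1/(1-\kappa)$. They satisfy $D_{S_k}-D=\Pi_{S_k}-\mathbb E[\Pi_{S_{k+1}}|\mathcal F_k]$. With $z_k=\Pi_{S_k}\mathcal B_k$, this yields
$$Q_{k+1}-Q_k=\alpha_kK\big(D\mathcal B_k+M_{k+1}+z_k-z_{k+1}+R_k\big), \tag{7}$$
where
$$M_{k+1}=\Delta_k\mathbf 1_{S_k,A_k}-D_{S_k}\mathcal B_k+\big(\Pi_{S_{k+1}}-\mathbb E[\Pi_{S_{k+1}}|\mathcal F_k]\big)\mathcal B_k,\qquad R_k=\Pi_{S_{k+1}}(\mathcal B_{k+1}-\mathcal B_k).$$
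Here $M_{k+1}$ is a martingale difference, $\|M_{k+1}\|\le C(1+\|e_k\|)$, and $\|R_k\|\le C\alpha_k(1+\|e_k\|)+C\eta_k|G_k|$.

*Proof of (4).* Let $\|x\|_*^2=x^\top K^{-1}x$, and choose $C_0$ with $\|Kz_k\|_*\le C_0\|e_k\|_*$. Define
$$\Psi_k(\alpha)=\exp(2C_0\alpha)\big(\|e_k+\alpha Kz_k\|_*^2+\alpha\big)^{1/2},\qquad U_k=\Psi_k(\alpha_k).$$
For $\alpha\le1/(2C_0)$, the norm $\|e_k+\alpha Kz_k\|_*$ is within a factor two of $\|e_k\|_*$. This gives the stated comparison for $U_k$. It also shows that the $\alpha$-derivative of the squared norm is at least $-4C_0$ times its value. So $\Psi_k$ is non-decreasing, and $U_{k+1}\le\Psi_{k+1}(\alpha_k)$.

Write $\alpha=\alpha_k$, $u=e_k+\alpha Kz_k$ and $\psi=(\|u\|_*^2+\alpha)^{1/2}$. By (7) and the Lipschitz continuity of $Q^\lambda$,
$$e_{k+1}+\alpha Kz_{k+1}=u+v+v',\qquad v=\alpha K(D\mathcal B_k+M_{k+1}),$$
with $\|v'\|_*\le C\alpha^2(1+\psi)+C\eta_k(|F_k|+\psi)$. By concavity of the square root,
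$$\big(\|u+v+v'\|_*^2+\alpha\big)^{1/2}\le\psi+\frac{\alpha u^\top(D\mathcal B_k+M_{k+1})}{\psi}+\frac{\|v\|_*^2}{2\psi}+\|v'\|_* .$$
Assumption 2 gives $u^\top D\mathcal B_k\le-(\mu_1-C\alpha)\|e_k\|^2\le-c(\psi^2-\alpha)$. Also $\|v\|_*^2\le C\alpha^2(1+\psi^2)$ and $\psi\ge\sqrt\alpha$. For small $\delta$, the term $C(\alpha^2+\eta_k)\psi$ is absorbed by $-c\alpha\psi$. Multiplying by $\exp(2C_0\alpha)$ proves (4), with $\xi_{k+1}=\exp(2C_0\alpha)u^\top M_{k+1}/\psi$.

*Proof of (5).* Suppose $0\le X'\le X+\xi$, where $X$ is $\mathcal F_k$-measurable and $\mathbb E[\xi|\mathcal F_k]=0$. For every positive $x\ge\|X\|_2$,
$$\|X'\|_2\le(x^2+\|\xi\|_2^2)^{1/2}\le x+\|\xi\|_2^2/(2x). \tag{8}$$
Apply this to (4), with $x=(1-c\alpha)\beta_k+C\alpha^{3/2}+C\eta_k\|F_k\|_2\ge\beta_k/2\ge c\sqrt\alpha$. The extra term is at most $C\alpha^{3/2}+C\alpha^2\beta_k$, which gives (5).

*Boundedness.* Since $|F(\lambda)+\lambda|\le C$,
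$$\|\lambda_{k+1}\|_2\le(1-\eta_k)\|\lambda_k\|_2+C\eta_k(1+\beta_k),\qquad\beta_{k+1}\le(1-c\alpha_k)\beta_k+C\alpha_k(1+\delta^2\|\lambda_k\|_2).$$
If $\delta^2\le c/(4C^2)$ and $b\ge\max(1,2C/c)$, these inequalities preserve the bounds $\beta_k\le b$ and $\|\lambda_k\|_2\le2Cb$. Choose $b$ so that both hold at $k_0$, and use $\|Q^\lambda\|\le C(1+|\lambda|)$. $\blacksquare$

### B.3 Proof of Lemma 4

All sums run over $j\le i<k$, and $\Gamma=\Gamma_{j,k}$. Put $h_i=|\lambda_i-\bar\lambda_i|$, $\varphi_i=\|h_i\|_2$ and $\sigma_i=\sqrt{\alpha_i}+\mu$. By (2), $|G_i|\le C(h_i+U_i+\mu)$.

**(i) Error sums.** If $\sqrt{\alpha_i}\ge\mu/\delta$, then $\mu\eta_i\le\delta\gamma_i$. Otherwise $\mu\eta_i\le\mu\delta^2\alpha_i\le\mu^3$. Since $\mu^3T\le\delta$,
$$\mu\sum\eta_i\le\delta(1+\Gamma). \tag{9}$$

By (2), $\lambda_{i+1}$ is within $C\eta_i(U_i+\mu)$ of $\lambda_i+\eta_i(\bar\lambda_i-\lambda_i)$. Together with (5), this gives
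$$\varphi_{i+1}\le(1-\eta_i)\varphi_i+C\eta_i(\beta_i+\sigma_i),\qquad\beta_{i+1}\le(1-c\alpha_i)\beta_i+C\alpha_i(\sigma_i+\rho_i\varphi_i).$$
By convexity, the same inequalities hold, with a larger $C$, when $\varphi$, $\beta$ and $\sigma$ are replaced by their squares.

For $n\in\{1,2\}$ let $\Phi_i^{(n)}=\varphi_i^n+B\rho_i\beta_i^n$. Take $B=(C+1)/c$, and then $\delta$ so small that $B\delta^2\le1$ and $BC\delta^2\le1/2$. Since $\rho_{i+1}\le\rho_i$,
$$\Phi^{(n)}_{i+1}\le\Phi^{(n)}_i-\tfrac12\eta_i(\varphi_i^n+\beta_i^n)+C\eta_i\sigma_i^n\le(1-\tfrac12\eta_i)\Phi_i^{(n)}+C\eta_i\sigma_i^n. \tag{10}$$
This inequality does not use the hypotheses on $T$ or on $\lambda_{k_0}$.

We have $\Phi^{(n)}_{k_0}\le C\delta^n$ and $\sigma_i\le2\delta$, so $\Phi_i^{(n)}\le C\delta^n$ for all $i\ge k_0$. Summing (10) and using (9) gives
$$\sum\eta_i(\varphi_i^n+\beta_i^n)\le C\delta^{n-1}(\delta+\Gamma),\qquad n=1,2. \tag{11}$$

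**(ii) Drift of the index.** Evaluate (3) at $(Q_i,\lambda_i)$ and multiply by $\lambda_i$. We have
$$(\lambda_i)_+\le h_i,\qquad-\lambda_i(\lambda_i+\ell)\le1,\qquad g_1\le h_i+CU_i,$$
$$(\lambda_i)_-\,g_3\le(\lambda_i)_-(\lambda_i+CU_i)_+\le CU_i^2 .$$
It follows that
$$\lambda_iG_i\le-t(\lambda_i)_-|G_i|+C(h_i^2+U_i^2+\mu)+\lambda_i\omega^\top\mathcal B_i. \tag{12}$$

To sum the last term, put $\tilde\omega=K^{-1}D^{-1}\omega$. By (7),
$$\eta_i\omega^\top\mathcal B_i=\rho_i\tilde\omega^\top(Q_{i+1}-Q_i)+\eta_i\tilde\omega^\top K(z_{i+1}-z_i-M_{i+1}-R_i).$$
Multiply by $\lambda_i$ and take expectations. The martingale term vanishes. The terms with $R_i$ sum to at most $C\sum\eta_i\alpha_i\le C\delta\Gamma$.

The other two sums have the form $\sum a_i\mathbb E[\lambda_i(x_{i+1}-x_i)]$, with $a_i\le\delta^2$ non-increasing and $\|x_i\|_2\le C$. We use
$$\lambda_i(x_{i+1}-x_i)=\lambda_{i+1}x_{i+1}-\lambda_ix_i-\eta_iG_ix_{i+1}.$$
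Summation by parts, (9) and (11) bound each such sum by $C\delta^2(1+\sum\eta_i\|G_i\|_2)\le C\delta^2(1+\Gamma)$.

Finally, $\lambda_{i+1}^2-\lambda_i^2=2\eta_i\lambda_iG_i+\eta_i^2G_i^2$. So (9), (11) and (12) give
$$\mathbb E\lambda_k^2-\mathbb E\lambda_j^2\le-2t\sum\eta_i\mathbb E\big[(\lambda_i)_-|G_i|\big]+C\delta(1+\Gamma). \tag{13}$$

**(iii) The advantage is rarely much smaller than $\sqrt{\alpha_i}$.** Let $\epsilon\in(0,1)$, to be chosen before $\delta$. The constants in this part do not depend on $\epsilon$. Define
$$\mathcal E_i=\{S_i=2,\ \|e_i\|\le\tfrac14,\ |G_i|\le\epsilon\sqrt{\alpha_i}\}\in\mathcal F_i .$$
With $\mathbf g=\mathbf 1_{2,1}-\mathbf 1_{2,0}$, we have $G_{i+1}-G_i=\alpha_i\Delta_i\,\mathbf g^\top K\mathbf 1_{S_i,A_i}$. Its conditional mean given $\mathcal F_i$ is at most $C\alpha_iU_i$ in absolute value.

On $\mathcal E_i$, (2) gives $\operatorname{span}V_{Q_i}\ge1/2$. Every next state has probability at least $1/24$, so $\Delta_i$ has conditional variance at least $c$ under either action. For at least one action $a$, we have $|\mathbf g^\top K\mathbf 1_{2,a}|\ge\mathbf g^\top K\mathbf g/2>0$, and this action has probability $1/2$. Hence, on $\mathcal E_i$,
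$$\mathbb E[(G_{i+1}-G_i)^2|\mathcal F_i]\ge c\alpha_i^2,\qquad|G_{i+1}-G_i|\le C\alpha_i\le\epsilon\sqrt{\alpha_i},$$
where the last inequality holds once $C\delta\le\epsilon$.

The function $\chi_i(x)=(x^2+\epsilon^2\alpha_i)^{1/2}$ is convex and 1-Lipschitz. It satisfies $\chi_i''\ge5^{-3/2}/(\epsilon\sqrt{\alpha_i})$ for $|x|\le2\epsilon\sqrt{\alpha_i}$. Taylor's formula gives
$$\mathbb E[\chi_i(G_{i+1})-\chi_i(G_i)]\ge-C\alpha_i\beta_i+c\epsilon^{-1}\alpha_i^{3/2}\,\mathbb P(\mathcal E_i).$$
Multiply by $\rho_i$ and sum. Since $\chi_i\le\chi_{i+1}+\sqrt{\alpha_i}-\sqrt{\alpha_{i+1}}$ and $\mathbb E\chi_i(G_i)\le C$, summation by parts bounds the left side by $C\delta^2$. By (11),
$$\sum\gamma_i\mathbb P(\mathcal E_i)\le C\epsilon(\delta+\Gamma). \tag{14}$$

**(iv) Combining the estimates.** Let $\nu_i=\min\{(\lambda_i)_-,1\}$. Then $\lambda_i^2\le8\nu_i+2h_i^2$, and
$$(\lambda_i)_-|G_i|\ge\epsilon\sqrt{\alpha_i}\big(\nu_i\mathbb 1\{S_i=2\}-\mathbb 1_{\mathcal E_i}-\mathbb 1\{\|e_i\|>\tfrac14\}\big).$$
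For $i\ge1$, the variable $\lambda_i$ is $\mathcal F_{i-1}$-measurable and $\mathbb P(S_i=2|\mathcal F_{i-1})\ge1/4$. With Markov's inequality, this gives
$$\mathbb E\big[(\lambda_i)_-|G_i|\big]\ge\epsilon\sqrt{\alpha_i}\Big(\tfrac1{32}\mathbb E\lambda_i^2-\mathbb P(\mathcal E_i)-C(\varphi_i^2+\beta_i^2)\Big).$$
Insert this into (13), and use (11) and (14). A possible term $i=0$ costs at most $C\gamma_0\le C\delta$. We obtain
$$\mathbb E\lambda_k^2-\mathbb E\lambda_j^2\le-\frac{t\epsilon}{16}\sum\gamma_i\mathbb E\lambda_i^2+C_1(\epsilon^2+\delta)\Gamma+C_1\delta ,$$
with $C_1$ independent of $\epsilon$ and $\delta$. Choose first $\epsilon$ and then $\delta$ so that $C_1(\epsilon^2+\delta)\le t\epsilon/6400$. This proves (6). $\blacksquare$

## C Proofs of Theorems 1 and 2

We first record a consequence of Lemma 4. Under its hypotheses, for small $\delta$ and $k_0\le k\le T$,
$$\mathbb E\lambda_{k_0}^2\le\tfrac1{200}\ \text{ or }\ \Gamma_{k_0,k}\ge C\quad\Longrightarrow\quad\mathbb E\lambda_k^2\le\tfrac1{100}. \tag{15}$$
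Indeed, if $\mathbb E\lambda_i^2>1/200$ for all $i\in[k_0,k]$, then (6) gives $c\Gamma_{k_0,k}/400\le H^2+C\delta$. So under either hypothesis there is a last $i\in[k_0,k]$ with $\mathbb E\lambda_i^2\le1/200$. If $i<k$, then $\mathbb E\lambda_{i+1}^2\le1/200+C\delta$. Applying (6) with $j=i+1$, where every summand is positive, proves (15).

**Proof of Theorem 1.** Take the arm $\mathcal M_{\mu,1}$ and $k_0=0$. Lemma 3 provides $H$, independently of $\mu$ and of the schedule. Since $\lambda_0=0$, (15) gives $\mathbb E\lambda_k^2\le1/100$ for $k\le\delta\mu^{-3}$. Then $\|F(\lambda_k)\|_2\ge\mu\|\lambda_k+1\|_2\ge0.9\mu$. $\blacksquare$

**Proof of Theorem 2.** After finitely many steps the schedule satisfies the hypothesis of Lemma 3. Each earlier step multiplies $1+\|Q_k\|+|\lambda_k|$ by a bounded factor. So one constant $H$, depending on the schedule, works for all arms $\mathcal M_{\mu,\ell}$.

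Fix $\delta$ as required for (15), and $k_0$ from which the schedule is $\delta$-admissible. Set $\mu=\delta T^{-1/3}$. It suffices to show that, for all large $T$, one of the arms $\mathcal M_{\mu,1}$ and $\mathcal M_{\mu,3/2}$ has $\|\lambda_T-\lambda^*\|_2\ge1/5$.

If $\sum_i\eta_i=\infty$, then (10) gives
$$\Phi_j^{(1)}\le C\mu+o(1)\quad\text{as }j\to\infty,\text{ uniformly in }\mu\text{ and }\ell. \tag{16}$$

*Case 1: $\sum_i\gamma_i=\infty$.* Then $\sum_i\eta_i=\infty$. By (16), we can enlarge $k_0$ so that $\varphi_{k_0}\le\delta$ for all large $T$. Since $\Gamma_{k_0,T}\to\infty$, (15) gives $\|\lambda_T-\lambda^*\|_2\ge0.9$ on $\mathcal M_{\mu,1}$.

*Case 2: $\sum_i\gamma_i<\infty$.* We claim that for some fixed $j$, both arms have $\|\lambda_T-\lambda_j\|_2\le1/30$ for all large $T$. This is clear if $\sum_i\eta_i<\infty$, because $\|G_i\|_2\le C$. Otherwise, summing (10) gives
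$$\|\lambda_T-\lambda_j\|_2\le\sum_{i=j}^{T-1}\eta_i\|G_i\|_2\le C\Big(\Phi_j^{(1)}+\Gamma_{j,\infty}+\mu\sum_{i=j}^{T-1}\eta_i\Big).$$
Since $\eta_i^{3/2}\le\gamma_i$, Hölder's inequality bounds the last term by $\mu T^{1/3}\Gamma_{j,\infty}^{2/3}=\delta\Gamma_{j,\infty}^{2/3}$. The claim follows from (16).

The two arms have the same transitions, and their rewards differ by $O(\mu)$. Run them on the same trajectory from the same $Q_0$, and call their index iterates $\lambda_k$ and $\lambda_k'$. The updates are Lipschitz, so $|\lambda_j-\lambda_j'|\le C_j\mu$. Hence $\|\lambda_T-\lambda'_T\|_2\le1/10$ for large $T$. The true indices differ by $1/2$, so one of the two errors is at least $1/5$. $\blacksquare$

## D Proof of Theorem 3

By Lemma 5, $F$ is $L$-Lipschitz with $L=1/(1-\kappa)$. We may assume $L\eta_k\le1/2$. For $u\ge0$, let $d_k$ be the distance from $\lambda_k$ to the interval $\{\lambda:|F(\lambda)|\le u\}$. The point $\lambda_k+\eta_kF_k$ lies between $\lambda_k$ and $\lambda^*$, so
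$$d_{k+1}\le(d_k-\eta_k|F_k|)_++C\eta_kU_k .$$
Let $N_k=d_k+B\rho U_k$. Choose $B=(C+1)/c$, and then $\delta$ so small that $B\rho\le1$ and $BC\rho\le1/2$. By (4),
$$N_{k+1}\le N_k+J_k+B\eta_k\xi_{k+1}, \tag{17}$$
where
$$J_k=-\min\{d_k,\eta_k|F_k|\}+\eta_k\big(\tfrac12|F_k|-U_k+C_2\sqrt{\alpha_k}\big).$$
From here on, constants may depend on $\delta$.

**Part (b).** Take $u=0$. Then $d_k=|\lambda_k-\lambda^*|\ge\eta_k|F_k|$, so $J_k\le-\frac12\mu\eta_kN_k+C\alpha_k^{3/2}$. Since $\|N_k\|_2\ge c\sqrt{\alpha_k}$ and $\|\xi_{k+1}\|_2\le C$, (8) gives
$$\|N_{k+1}\|_2\le\Big(1-\frac2{k+k_*}\Big)\|N_k\|_2+\frac{C}{\mu^{3/2}(k+k_*)^{3/2}} .$$
Induction yields $\|N_k\|_2\le C'\mu^{-3/2}(k+k_*)^{-1/2}$, which proves (b).

**Part (a).** By the boundedness in Lemma 3, it suffices to treat large $T$. Put $j=\lfloor T/2\rfloor$ and $\alpha=\alpha_j$. Then $\alpha/2\le\alpha_k\le\alpha$ for $j\le k<T$, and $(T-j)\alpha^{3/2}\ge c$. Define
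$$\Lambda=1+|\lambda_j-\lambda^*|+U_j,\qquad u=C_3\Lambda\sqrt\alpha,\qquad W_k=|F_k|+U_k,$$
where $C_3\ge\max(1,4C_2)$ is chosen below. The threshold $u$ is $\mathcal F_j$-measurable, and $\mathbb E\Lambda^2\le C$. For $j\le k<T$ there are two cases.

- If $d_k>\eta_k|F_k|$, then $|F_k|>u$ and $J_k\le-\eta_kW_k/4$.
- Otherwise $|F_k|\le u+Ld_k\le u+|F_k|/2$. Hence $|F_k|\le2u$, $d_k\le u$ and $J_k\le\eta_k(\frac54u-U_k)$. If moreover $N_k>7u$, then $U_k>6u$, and again $J_k\le-\eta_kW_k/4$.

Thus $J_k\le u$ always. When $N_k>7u$, we have both $W_k\ge u$ and $J_k\le-\eta_kW_k/4$.

Let $X_k=\log(1+N_k)$ and $\zeta_{k+1}=B\eta_k\xi_{k+1}/(1+N_k)$. The $\zeta_{k+1}$ are martingale differences with $|\zeta_{k+1}|\le C_4\alpha$. Lemma 5 gives $1+N_k\le C(1+W_k)$. So (17) and the concavity of the logarithm imply
$$X_{k+1}\le X_k-2v+\zeta_{k+1}\ \text{ if }N_k>7u,\qquad X_{k+1}\le\log(1+Cu)\ \text{ otherwise}.$$
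Here $v=c_2\alpha\min(u,1)\ge v_0:=c_2\alpha^{3/2}$, and $c_2>0$ does not depend on $C_3$.

Define $Y_j=0$ and $Y_{k+1}=(Y_k+\zeta_{k+1}-v_0)_+$. By induction,
$$X_k\le\max\{X_j-(k-j)v,\ \log(1+Cu)\}+Y_k .$$
At $k=T$, the exponential of the first entry of the maximum is at most $\Lambda\exp(-c\min(u,1)/\sqrt\alpha)$. Choose $C_3\ge1/c$. This quantity is then at most $1$ if $u\le1$, and at most $\Lambda\sqrt\alpha/c\le u$ if $u>1$. Hence
$$1+N_T\le(1+Cu)\exp(Y_T). \tag{18}$$

It remains to bound $Y_T$. Let $\vartheta=v_0/(C_4\alpha)^2$, which is of order $\alpha^{-1/2}$, and let $x=\vartheta v_0$. For large $T$ we have $\vartheta\ge4$ and $x\le1$. Hoeffding's lemma and the inequality $\sinh\ge\cosh-1$ on $[0,\infty)$ give
$$\mathbb E[\cosh(\vartheta Y_{k+1})|\mathcal F_k]\le e^{x/2}\cosh(\vartheta Y_k-x)\le e^{-x/2}\cosh(\vartheta Y_k)+e^{x/2}\sinh x .$$
Since $e^{x/2}\sinh x\le5(1-e^{-x/2})$ on $[0,1]$, it follows that $\mathbb E[\cosh(\vartheta Y_T)|\mathcal F_j]\le5$. Therefore $\mathbb E[(e^{Y_T}-1)^2|\mathcal F_j]\le C\vartheta^{-2}\le C\alpha$.

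By (18), $\mathbb E[N_T^2|\mathcal F_j]\le Cu^2$. Since $W_T\le u+CN_T$, we obtain $\mathbb EW_T^2\le C\alpha\,\mathbb E\Lambda^2\le CT^{-2/3}$. Finally, $\|e_T\|\le CW_T$ and $|\lambda_T-y(Q_T)|\le|F_T|+2\|e_T\|$. $\blacksquare$

## E Auxiliary Results

**Lemma 5.** *Under Assumption 1, $\mathcal B(\cdot,\lambda)$ has a unique zero $Q^\lambda$. The map $\lambda\mapsto Q^\lambda$ is $C$-Lipschitz, $\|Q^\lambda\|\le C(1+|\lambda|)$, and $\operatorname{span}V_{Q^\lambda}\le6/(1-\kappa)$. The function $F(\lambda)+\lambda$ is bounded by $C$ and is $\frac{\kappa}{1-\kappa}$-Lipschitz.*

*Proof.* The map $Q\mapsto r+(1-a)\lambda+pV_Q$ is a $\kappa$-contraction in span. It has a unique fixed point modulo constants, and exactly one representative makes $\mathcal B$ vanish. The contraction gives
$$\operatorname{span}(Q^\lambda-Q^{\lambda'})\le\frac{|\lambda-\lambda'|}{1-\kappa},\qquad\operatorname{span}Q^\lambda\le\frac{6+|\lambda|}{1-\kappa}.$$
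The equation at an active pair gives $|I(Q^\lambda)-I(Q^{\lambda'})|\le\operatorname{span}(Q^\lambda-Q^{\lambda'})$ and $|I(Q^\lambda)|\le3+\operatorname{span}Q^\lambda$. This proves the two norm bounds.

When the same action is compared at two states, the subsidy cancels. Hence $\operatorname{span}V_{Q^\lambda}\le6+\kappa\operatorname{span}V_{Q^\lambda}$. The last two claims follow from $F(\lambda)+\lambda=y(Q^\lambda)$ and the bound $|\sum_x(p(x|s,1)-p(x|s,0))v(x)|\le\kappa\operatorname{span}v$. $\blacksquare$

**Proof of Lemma 1.** The network is 1-Lipschitz in $\theta$, and its gradient in each $\mathbf w_i$ has norm at most $m^{-1/2}$. So there is $\Lambda=C_T(1+\|Q_0\|)$, with $C_T$ independent of $m$, that bounds the iterates and TD errors of both processes up to time $T$. After enlarging $C_T$, each $\mathbf w_i$ moves by at most $\Lambda/\sqrt m$.

Let $K_m$ be the Gram matrix of the initial gradients. Let $\varepsilon_m$ be $\|K_m-K\|$ plus the fraction of neurons having some initial preactivation in $[-\Lambda/\sqrt m,\Lambda/\sqrt m]$. The variable $\varepsilon_m$ is bounded. It tends to zero in probability, by the law of large numbers and the tightness of $\Lambda$.

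The remaining neurons never change their activation pattern. One network step therefore changes the Q-values by $\alpha_k\Delta_k(K\mathbf 1_{S_k,A_k}+O(\varepsilon_m))$. Since the update (1) is Lipschitz, induction bounds the difference between the two processes by $C_T'\Lambda\varepsilon_m$. The fourth moment of $Q_0$ is bounded uniformly in $m$, so this bound tends to zero in $L^2$. $\blacksquare$

**Proof of Proposition 1.** If some pair is unvisited, output $0$. Otherwise all rewards are known. Let $\tilde p$ be the empirical kernel, and let $\hat p$ be a nearest kernel satisfying Assumption 1, so that $\|\hat p-p\|\le2\|\tilde p-p\|$. Output the smallest zero $\hat\lambda$ of the residual $\hat F$ of this model. By Lemma 5, such a zero exists and $|F(\hat\lambda)|\le C$.

The span contraction and the bound on $\operatorname{span}V_{Q^\lambda}$ give $\operatorname{span}(\hat Q^\lambda-Q^\lambda)\le C\|\hat p-p\|$ for all $\lambda$. Hence $|F(\hat\lambda)|\le C\|\tilde p-p\|$.

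Taking $Q=Q^\lambda+\mathbf 1_{x,a}$ in Assumption 2 shows that every pair has stationary probability at least $\mu_1/3$. By geometric mixing, each visit count has mean at least $\mu_1T/3-C$ and variance at most $CT$. Chebyshev's inequality shows that all counts exceed $\mu_1T/6$, except with probability $C/T$. When they do, each entry of $\tilde p-p$ is a sum of $T$ bounded martingale differences divided by a number at least $\mu_1T/6$. Thus $\mathbb EF(\hat\lambda)^2\le C/T$. $\blacksquare$
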